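# Identifying Coarse Latent Dynamics with Unlimited Memory: Chaos on a Noisy Clock and the Price of Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

COFE [Zhou *et al.*] splits a time series into a fine latent block, which is noisy at every step, and a coarse block, whose noise carries a sparsity penalty. Its identifiability theory concerns maps of one time step, but its autoencoder is specified on whole sequences. We ask whether such an autoencoder can lower the penalty by hiding coarse noise in the fine block. We consider noiseless injective mixing and lossless stationary autoencoders whose fine block is a positive-density Markov chain independent of their coarse block. Next to a Gaussian autoregressive fine block, a noisy seasonal phase can be hidden completely. A positive-entropy ergodic system advanced by i.i.d. time steps of finite positive variance cannot. If the autoencoder is causal, the learned coarse past determines the true coarse state, with no restriction on memory, dimension or smoothness. If the clock noise is Gaussian with probability $p$ and zero otherwise, and the encoder may look $w$ steps ahead, the smallest achievable frequency of coarse noise is $p/(1+pw)$ up to an absolute factor. As a consequence, Austin's weak Pinsker theorem has no version with bounded look-ahead.

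## 1 Introduction

Many forecasting problems involve slow structure together with rapid fluctuation. COFE [Zhou *et al.*] assigns the two to separate latent blocks and encourages the transition noise of the coarse block to vanish most of the time. For the learned blocks to be meaningful, the data must determine which variation belongs to which block.

Existing guarantees restrict the memory of the model. Yao *et al.* [2022] and Theorem 1 of Zhou *et al.* treat instantaneous mixing. Chen *et al.* [2024] allow smooth maps of finite windows, but they require positive latent densities, which excludes sparse noise. Equation (5) of Zhou *et al.*, however, defines the encoder and decoder as maps between sequences. Such maps could place a coarse innovation in the fine stream and let the decoder remember it.

Ergodic theory suggests that this danger is serious. Many Markov chains can be recoded causally and invertibly as pure noise [Rosenblatt, 1959; Hanson, 1963]. If codes may read the future, every ergodic system is isomorphic to the product of an i.i.d. process and a system of arbitrarily small entropy. This is the weak Pinsker theorem [Austin, 2018]. Even random walk in random scenery, which is not isomorphic to an i.i.d. process [Kalikow, 1982], splits off an i.i.d. factor in two ways whose remainders have nothing in common [Kalikow, 2011].

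The closest results in the other direction concern the past of that process. Heicklen and Hoffman [1998] proved that its filtration is nonstandard, which in our terms rules out a causal autoencoder with a *constant* coarse block. Later work showed that the entropy of the scenery is an invariant [Heicklen *et al.*, 2000; Ball, 2003; Austin, 2014]. These results do not say how much noise must stay in a nonconstant coarse block.

We show that, for a chaotic system on a noisy clock and a causal autoencoder, all of it must stay (Theorem 1). We then determine, up to an absolute factor, how much sparsity an encoder can gain by reading ahead (Theorem 2). The multiscale counting in the proof descends from Kalikow [1982] and Heicklen and Hoffman [1998]. The new step is to apply it conditionally on an arbitrary coarse block. This shows that the block knows the accumulated clock error to within $o(\sqrt n)$, and martingale orthogonality turns that approximate knowledge into exact knowledge.

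## 2 Preliminaries

We write $s_t$ and $c_t$ for the fine and coarse variables $\mathbf z^s_t$ and $\mathbf z^c_t$ of Zhou *et al.* Time runs over $\mathbb Z$, all spaces are standard Borel, and identities hold almost surely.

Let $\Gamma$ be $\mathbb R$ or $\mathbb Z$, and let $(\Phi^a)_{a\in\Gamma}$ be a measurable, measure-preserving action on a probability space $(\mathcal Z,\mu)$. The data are generated by

$$x_t=g(s_t,c_t),\tag{1}$$

$$c_t=\Phi^{\xi_t}(c_{t-1}),\qquad \xi_t=v+\epsilon_t\in\Gamma.\tag{2}$$

Here $v$ is a constant, the $\epsilon_t$ are i.i.d., and $c_0\sim\mu$ is independent of them. The coarse variable thus follows a deterministic system on a *noisy clock*. The process is stationary, and each $c_t$ is independent of the whole sequence $\xi$.

Our main example is *$p$-sparse Gaussian noise*: $\Gamma=\mathbb R$, and $\epsilon_t$ is standard Gaussian with probability $p\in(0,1)$ and zero otherwise.

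A *fine chain* is a stationary Markov chain whose transition density, relative to some fixed probability measure, is everywhere positive. This includes chains with positive transition densities on $\mathbb R^n$ and all i.i.d. processes. We put $\mathcal F_t=\sigma(x_{\le t})$.

## 3 Approach

### 3.1 Sequence Autoencoders

We study autoencoders that meet their structural constraints exactly. Let $(\hat s,\hat c)$ be jointly stationary with $x$, and put
$$\mathcal G_t=\sigma(\hat s_{\le t},\hat c_{\le t}),\qquad \mathcal C_t=\sigma(\hat c_{\le t}).$$
We call $(\hat s,\hat c)$ a **code with look-ahead $w$**, where $w\ge0$ is an integer, if:

- **C1 (Decoder).** $x_t$ is $\mathcal G_t$-measurable.
- **C2 (Encoder).** $\mathcal G_t$ is conditionally independent of the series $x$ given $\mathcal F_{t+w}$.
- **C3 (Prior).** $\hat s$ is a fine chain independent of $\hat c$.

Condition C2 holds when the latents up to time $t$ are computed from $x_{\le t+w}$ and private randomness. The code is *causal* if $w=0$. A causal code is *deterministic* if $\mathcal G_t=\mathcal F_t$. A decoder that reads $w'$ steps ahead is covered by shifting the latents and replacing $w$ by $w+w'$.

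### 3.2 Sparse Transition Loss

We define
$$\ell(\hat c)=\inf_F\ \mathbb P\big(\hat c_0\ne F(\hat c_{<0})\big),\tag{3}$$
where $F$ ranges over measurable maps. In any representation $\hat c_t=f(\hat c_{<t},\hat\epsilon_t)$, the noise is nonzero with probability at least $\ell(\hat c)$. For scalar noise, that probability is the expected sparsity loss of COFE with its sigmoid replaced by an exact test for zero.

Let $\ell^*(w)$ be the infimum of $\ell(\hat c)$ over codes with look-ahead $w$.

## 4 Theoretical Analysis

**Definition 1 (Identifiability).** A code *retains* the coarse variable if $c_t$ is a function of $\hat c_{\le t}$. It identifies the coarse variable *block-wise* if $c_t=h(\hat c_t)$ for a measurable $h$ that is invertible up to null sets.

**Theorem 1 (Identification under Unlimited Memory).** *Let the data follow (1)–(2), and assume:*

- *A1 (Mixing). The map $g$ is Borel and injective, and $s$ is a fine chain independent of $c$.*
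- *A2 (Chaos). The action $\Phi$ is ergodic and has positive Kolmogorov–Sinai entropy.*
- *A3 (Noisy clock). The variance $\sigma^2$ of $\xi_0$ is positive and finite.*

*Then the following hold for every causal code.*

*(a) The code retains the coarse variable.*

*(b) Suppose $\hat c$ also has the form (2), for a free ergodic action $\hat\Phi$ of $\Gamma$. Suppose the law of its steps $\hat\xi_t$ has an absolutely continuous part (if $\Gamma=\mathbb R$), or has support generating $\mathbb Z$ (if $\Gamma=\mathbb Z$). Then, for some measurable $h$ and some $\theta\ne0$,*
$$c_t=h(\hat c_t),\qquad \xi_t=\theta\hat\xi_t,\qquad h\circ\hat\Phi^a=\Phi^{\theta a}\circ h\quad(a\in\Gamma).$$

*(c) If the code in (b) is deterministic, it identifies the coarse variable block-wise.*

Part (a) assumes nothing about the dynamics of $\hat c$.

**Theorem 2 (The Price of Look-Ahead).** *Assume A1–A3.*

*(a) Suppose $\kappa=\mathbb E(\xi_0-\mathbb E\xi_0)^4/\sigma^4$ is finite. For every code with look-ahead $w$, both $\ell(\hat c)$ and the Kolmogorov–Sinai entropy of $\hat c$, in nats, are at least*
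$$\frac1{18(\kappa+6w)}.$$

*(b) For $p$-sparse Gaussian noise, $\ell^*(0)=p$, and for every $w$,*
$$\frac1{108}\cdot\frac p{1+pw}\ \le\ \ell^*(w)\ \le\ \frac p{1+pw}.\tag{4}$$

**Proof Sketch.** Appendices A–D contain the complete proofs. Take two copies of the code that share the entire coarse stream and the fine stream up to time $0$. Let their fine streams evolve independently until time $n$, and then couple them until they merge. The two decoded coarse states lie on one orbit, and they are eventually close.

Neither copy can foresee its clock noise. So they can be close with high probability only if, at time $n$, they occupy stretches of the orbit that resemble each other at many scales. Positive entropy makes this very unlikely unless the stretches are within $O(n^{1/3})$ of each other. Resampling the fine stream therefore changes the clock by only $o(\sqrt n)$, along a sequence of times $n$. Martingale increments cannot cancel, so no increment of the clock's martingale part depends on the fine stream.

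When $w=0$, these increments are the centered noise itself. In general their kurtosis is $O(\kappa+w)$, which limits their sparsity.

**Implications.** For these dynamics, causality does the work that instantaneous mixing does in earlier theory. With sparse Gaussian noise, the true model minimizes the loss among all causal codes. The loss also rewards looking ahead. Once $w$ greatly exceeds $1/p$, its minimum is of order $1/w$, so it reflects the encoder's window and no longer the time scale of the data.

## 5 Ablation Studies

We examine the two main hypotheses through explicit constructions, proved in Appendix D.

### 5.1 Removing Chaos

**Proposition 1.** *Assume A1, with $s$ a stable Gaussian AR(1) process with nondegenerate noise. Let $c$ be any stationary Markov chain whose kernel satisfies $P(z,\cdot)\ge\alpha\nu$ for all $z$, for some $\alpha>0$ and some probability measure $\nu$. Then there is a deterministic causal code in which $\hat c$ is constant and $\hat s$ has the law of $s$.*

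This is a variant of the Rosenblatt–Hanson representation. It applies to a seasonal phase, meaning (2) with rotation of a circle and $p$-sparse Gaussian noise, because a wrapped Gaussian density is bounded below. The code has zero loss and no coarse variable at all. Since $\mathcal G_t=\mathcal F_t$, its forecast distributions are nevertheless exact.

### 5.2 Removing Causality

**Proposition 2.** *Assume A1–A3 with $p$-sparse Gaussian noise. For every $w\ge1$ there is a code with look-ahead $w$ whose coarse noise is scalar and is nonzero with probability $p/(1+pw)$. In this code, $c_0$ is not a function of the entire sequence $\hat c$.*

So one step of look-ahead already invalidates Theorem 1(a). Theorem 2 shows that bounded look-ahead is still much weaker than unlimited look-ahead.

**Corollary 1 (No Weak Pinsker Theorem with Bounded Look-Ahead).** *Let $x$ record the steps of a simple random walk on $\mathbb Z$, the colors it sees in an i.i.d. fair binary scenery, and any independent i.i.d. process. In every code with look-ahead $w$, the entropy of $\hat c$ is at least $1/(18(1+6w))$. If $w=0$, it is at least $\log2$.*

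*Proof.* Let $c_t$ be the scenery seen from the walker, and let $s$ be the extra process. By recurrence, $\mathcal F_t=\sigma(s_{\le t},c_{\le t})$, so we may replace $x$ by $(s,c)$. Apply Theorem 2(a) with $\kappa=1$. For $w=0$, Theorem 1(a) makes the steps a factor of $\hat c$. ∎

With unrestricted encoders and decoders, Austin's theorem makes this entropy arbitrarily small.

## 6 Summary

An autoencoder with memory can erase a noisy season, but a causal one cannot remove any part of a chaotic system on a noisy clock from its coarse block. For sparse Gaussian noise, look-ahead $w$ lowers the optimal loss by a factor of order $1+pw$.

These results concern exact codes and noiseless observations, and they give no finite-sample guarantee. We have not determined the best constant in (4). Nor have we classified the zero-entropy case, which contains nonstandard examples [Hoffman, 2000].

## References

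[Austin, 2014] T. Austin. Scenery entropy as an invariant of RWRS processes. arXiv:1405.1468.

[Austin, 2018] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128.

[Ball, 2003] K. Ball. Entropy and σ-algebra equivalence of certain random walks on random sceneries. *Israel J. Math.*, 137.

[Chen *et al.*, 2024] G. Chen, Y. Shen, Z. Chen, X. Song, Y. Sun, W. Yao, X. Liu, and K. Zhang. CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*.

[Dembo *et al.*, 2001] A. Dembo, A. Kagan, and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7.

[Gordin, 1969] M. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 10.

[Hanson, 1963] D. Hanson. On the representation problem for stationary stochastic processes with trivial tail field. *J. Math. Mech.*, 12.

[Heicklen and Hoffman, 1998] D. Heicklen and C. Hoffman. $T,T^{-1}$ is not standard. *Ergodic Theory Dynam. Systems*, 18.

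[Heicklen *et al.*, 2000] D. Heicklen, C. Hoffman, and D. Rudolph. Entropy and dyadic equivalence of random walks on a random scenery. *Adv. Math.*, 156.

[Hoffman, 2000] C. Hoffman. A zero entropy $T$ such that the $[T,\mathrm{Id}]$ endomorphism is nonstandard. *Proc. Amer. Math. Soc.*, 128.

[Kalikow, 1982] S. Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli. *Ann. of Math.*, 115.

[Kalikow, 2011] S. Kalikow. Non-intersecting splitting algebras in a non-Bernoulli transformation. arXiv:1108.5737.

[Pugh and Shub, 1971] C. Pugh and M. Shub. Ergodic elements of ergodic actions. *Compositio Math.*, 23.

[Rogozin, 1961] B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 6.

[Rosenblatt, 1959] M. Rosenblatt. Stationary processes as shifts of functions of independent random variables. *J. Math. Mech.*, 8.

[Yao *et al.*, 2022] W. Yao, G. Chen, and K. Zhang. Temporally disentangled representation learning. arXiv:2210.13647.

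[Zhou *et al.*] C. Zhou, R. Cai, S. Nie, J. Fang, J. Qiao, and Z. Li. Disentangling coarse and fine latent dynamics for probabilistic time series forecasting.

## A Two Copies of a Code

In Appendices A–C, assume A1–A3 and fix a code with look-ahead $w$. Put
$$e_t=\xi_t-\mathbb E\xi_t,\qquad S_n=\sum_{t=1}^n\xi_t,\qquad M_n=\sum_{t=1}^ne_t.$$
Norms are $L^2$ norms.

An ergodic action of $\Gamma$ with positive entropy is free off a null set, so $(c_{t-1},c_t)$ determines $\xi_t$. Thus $c_t$ and $\xi_t$ are $\mathcal G_t$-measurable. By C2,
$$\xi_{>t+w}\ \text{ is independent of }\ \mathcal G_t\vee\mathcal F_{t+w}.\tag{5}$$

**Lemma 1.** *Let $\pi$ be the law of $\hat s_0$. There are a Markov coupling of two copies of $\hat s$ and numbers $r_m\to0$ with the following property. From any initial coupling of $\pi$ with itself, the copies agree from step $m$ onward with probability at least $1-r_m$. Moreover, for $f\in L^2(\mathcal G_0)$,*
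$$\mathbb E[f\mid\hat s_{\le -t},\hat c_{\le0}]\longrightarrow\mathbb E[f\mid\mathcal C_0]\quad\text{in }L^2\text{ as }t\to\infty.\tag{6}$$

*Proof.* Use the maximal coupling at each step. Let $q$ be the transition density relative to $\lambda$, and put
$$K_\delta=\{z:\lambda\{q(\cdot\mid z)\ge\delta\}\ge2/3\}.$$
Positivity gives $\pi(K_\delta)\to1$ as $\delta\to0$. From two states in $K_\delta$, the copies merge with probability at least $\delta/3$. Both marginals remain $\pi$, so the probability $d_m$ of disagreement satisfies
$$d_{m+1}\le d_m-\tfrac\delta3\big(d_m-2\pi(K_\delta^c)\big).$$
Hence $d_m\le2\pi(K_\delta^c)+(1-\delta/3)^m$ for all $\delta\in(0,1)$, which proves the first claim.

Starting the copies independently shows that the $m$-step law from $\hat s_0$ has mean total variation distance at most $r_m$ from $\pi$. By C3, this gives (6) when $f$ is a bounded function of finitely many fine states times a bounded function of $\hat c_{\le0}$. Such products span a dense subspace. ∎

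**The coupling.** Fix $n\ge1$ and let $y_n=\hat c_{\le n}$. If $\hat c$ is Markov, we may instead take $y_n=\hat c_n$.

Sample two copies of the latents up to time $n$, conditionally independently given $\mathcal G_0\vee\sigma(y_n)$. After time $n$, give both copies the same coarse continuation, drawn from its law given $y_n$. Independently of this draw, continue the fine chains by Lemma 1.

Each copy has the original law. Decode both, and mark the second with primes. Then $c'_0=c_0$, so $c_t=\Phi^{S_t}c_0$ and $c'_t=\Phi^{S'_t}c_0$. Let $\mathcal J_t=\mathcal G_t\vee\mathcal G'_t$. We use two properties.

- **(P1)** For $t\ge n$, the conditional law of the first copy given $\mathcal J_t$ equals its conditional law given $\mathcal G_t$.
- **(P2)** For every Borel $B\subset\mathcal Z$, we have $\mathbb P\big(1_B(c_{n+m})\ne1_B(c'_{n+m})\big)\to0$ as $m\to\infty$, uniformly in $n$.

For P1, the coarse future depends on the coarse past before $n$ only through $y_n$, and the fine coupling has the correct marginal kernel at every step.

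For P2, approximate $1_B(c_t)$, with error probability at most $\delta$, by a function of the last $j$ latent pairs. By stationarity the same function works for every $t$. For $m\ge j$, the probability in P2 is then at most $2\delta+r_{m-j}$.

## B The Coarse Block Knows the Clock

**Proposition 3.** *For either choice of $y_n$,*
$$\liminf_{n\to\infty,\ n\text{ even}}\ \frac1n\big\|M_n-\mathbb E[M_n\mid\mathcal G_0,y_n]\big\|^2=0.$$

*Proof.* **Step 1: Words along the orbit.** In an ergodic flow, all but countably many time maps are ergodic [Pugh and Shub, 1971]. After rescaling time if $\Gamma=\mathbb R$, we may therefore assume that $\Phi^1$ is ergodic. It has positive entropy. By subadditivity, there is a Borel set $A$ for which the binary process $1_A(\Phi^ic_0)$ has entropy $\chi>0$.

Choose $\beta\in(0,1/2)$ with binary entropy $H(\beta)\le\chi/4$, and fix $\eta>0$. Choose an integer $k\ge1$ such that
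$$\mu(A\,\triangle\,\Phi^aA)\le\beta\eta\qquad\text{for all }a\in\Gamma\text{ with }|a|<1/k.\tag{7}$$
Take $k=1$ if $\Gamma=\mathbb Z$. We will choose a large integer $L$, and after it a large integer $J$. Constants $C$ depend on neither.

For integers $i$ and $a$, put
$$u_i=1_A(\Phi^{i/k}c_0),\qquad\mathcal U_a=\sigma(u_{\le a}),\qquad U_a=(u_{a+k},u_{a+2k},\dots,u_{a+Lk}).$$
Call $a$ *rich* if the realized word $U_a$ has conditional probability at most $e^{-\chi L/2}$ given $\mathcal U_a$.

For large $L$, each $a$ is rich with probability at least $1-\eta$. Indeed, the Shannon–McMillan theorem gives $-L^{-1}\log\mathbb P(U_0)\to\chi$ in probability. The variable $I=\log\big(\mathbb P(U_0\mid\mathcal U_0)/\mathbb P(U_0)\big)$ satisfies $\mathbb Ee^{-I}\le1$. Its mean is a mutual information, and
$$\mathbb EI\le H(u_1,\dots,u_{kL})-kL\,H(u_1\mid\mathcal U_0)=o(L).$$
Hence $I/L\to0$ in $L^1$, and the claim follows by stationarity.

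**Step 2: Matches.** Put $R_0=2kL$ and $R_{j+1}=R_j^4$. We define a property of integer pairs that depends only on $c_0$.

- The pair $(a,b)$ is a *$0$-match* if $a$ is rich and the words $U_a,U_b$ differ in at most $\beta L$ places.
- The pair $(a,b)$ is a *$(j+1)$-match* if there are eight $j$-matches $(a_i,b_i)$ with $|a_i-a|,|b_i-b|\le R_{j+1}/4$ and $a_{i+1}-a_i>2R_j$.

By induction, the event that $(a,b)$ is a $j$-match belongs to $\mathcal U_{\max(a,b)+R_j}$.

**Step 3: Distant matches are rare.** For large $L$, we claim that
$$\mathbb P\big((a,b)\text{ is a }j\text{-match}\mid\mathcal U_{a-R_j}\big)\le R_j^{-16}\qquad\text{whenever }a-b\ge2R_j.\tag{8}$$

For $j=0$, the word $U_b$ is $\mathcal U_a$-measurable, and at most $e^{LH(\beta)}$ words lie within distance $\beta L$ of it. The probability of a match given $\mathcal U_a$ is therefore at most $e^{-\chi L/4}$. This is at most $R_0^{-16}$ for large $L$.

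For the inductive step, there are at most $R_{j+1}^{16}=R_j^{64}$ choices of the eight pairs. Each pair has $a_i-b_i\ge2R_j$, and its match event lies in $\mathcal U_{a_i+R_j}\subset\mathcal U_{a_{i+1}-R_j}$. Also $a_1-R_j\ge a-R_{j+1}$. Successive conditioning bounds the conditional probability of each choice by $R_j^{-128}$. The total is at most $R_j^{-64}=R_{j+1}^{-16}$.

**Step 4: The copies reach a $0$-match.** Use the coupling with $n=R_J^3$, which is even. Define
$$t_J=n,\qquad t_j=t_{j+1}+R_j^3\quad(0\le j<J).$$
Let $X_t=\lfloor kS_t\rfloor$ and $X'_t=\lfloor kS'_t\rfloor$. Let $E_j$ be the event that $(X_{t_j},X'_{t_j})$ is a $j$-match.

Each of $S_{t_0}$ and $S'_{t_0}$ is independent of $c_0$. Hence $X_{t_0}$ is rich with probability at least $1-\eta$. By (7), the $i$-th letter of $U_{X_{t_0}}$ differs from $1_A(\Phi^ic_{t_0})$ with probability at most $\beta\eta$. The same holds in the second copy.

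Since $t_0-n\to\infty$ as $J\to\infty$, property P2 gives, for large $J$,
$$\mathbb P\big(1_A(\Phi^ic_{t_0})\ne1_A(\Phi^ic'_{t_0})\big)\le\beta\eta\qquad(1\le i\le L).$$
The two words thus differ in at most $3\beta\eta L$ places on average. Markov's inequality gives $\mathbb P(E_0)\ge1-4\eta$.

**Step 5: Matches propagate backward in time.** We show that
$$\mathbb P(E_j\setminus E_{j+1})\le CR_j^{-1/2}.\tag{9}$$
The times $t_{j+1}$ and $t_j$ are $R_j^3$ apart. By Markov's inequality, the probability that $X$ or $X'$ has displacement exceeding $R_j^4/4$ between them is at most $C/R_j$.

Let $B$ be the set of first coordinates of those $j$-matches that lie within $R_{j+1}/4$ of $(X_{t_{j+1}},X'_{t_{j+1}})$ in both coordinates. This set is $\mathcal J_{t_{j+1}}$-measurable. Outside $E_{j+1}$, it contains no eight points with mutual distances exceeding $2R_j$. In that case $|B|\le7(4R_j+1)$.

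For sums of nondegenerate i.i.d. variables, $\sup_y\mathbb P(y\le S_N\le y+1)\le C/\sqrt N$ [Rogozin, 1961]. By P1 and (5), given $\mathcal J_{t_{j+1}}$, the variable $S_{t_j}$ has an independent summand distributed as $S_{R_j^3-w}$. Taking $R_0>2w$, each value of $X_{t_j}$ therefore has conditional probability at most $CR_j^{-3/2}$.

On $E_j$, either a large displacement occurred or $X_{t_j}\in B$. This proves (9). The sum of (9) over $j$ is at most $CR_0^{-1/2}$, which is at most $\eta$ for large $L$. Thus $\mathbb P(E_J)\ge1-5\eta$.

**Step 6: Conclusion.** With probability at least $1-C/R_J$, both $|X_n|$ and $|X'_n|$ are at most $R_J^4$. By (8), the probability that this range contains any $J$-match with $a-b\ge2R_J$ is at most $9R_J^{-8}$. For large $J$ we conclude that $\mathbb P(X_n-X'_n\ge2R_J)\le6\eta$.

The copies are exchangeable up to time $n$, so
$$\mathbb P\big(|M_n-M'_n|>2n^{1/3}+1\big)\le12\eta.$$
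The variables $M_n^2/n$ are uniformly integrable, by the central limit theorem and convergence of their means. As $\eta$ was arbitrary, $\|M_n-M'_n\|^2/n\to0$ along a sequence of even $n$. Finally, conditional independence gives
$$\|M_n-M'_n\|^2=2\big\|M_n-\mathbb E[M_n\mid\mathcal G_0,y_n]\big\|^2.\qquad∎$$

## C Identification and Lower Bounds

### C.1 The Martingale Part Is Coarse

Following Gordin [1969], put
$$Y_t=\mathbb E[e_{t+1}+\dots+e_{t+w}\mid\mathcal G_t],\qquad D_t=e_t+Y_t-Y_{t-1}.$$
By (5), $\mathbb E[D_t\mid\mathcal G_{t-1}]=\mathbb E[e_{t+w}\mid\mathcal G_{t-1}]=0$. Thus $D$ is a stationary martingale difference sequence. Since $M_n=\sum_{t=1}^nD_t+Y_0-Y_n$, we have $\|D_0\|^2=\sigma^2$.

**Lemma 2.** *The variable $D_t$ is $\mathcal C_t$-measurable.*

*Proof.* Let $\mathcal K_t=\mathcal G_0\vee\mathcal C_t$. Independence of $\hat s$ and $\hat c$ gives $\mathbb E[D_t\mid\mathcal K_n]=\mathbb E[D_t\mid\mathcal K_t]$ for $1\le t\le n$. These variables are orthogonal, because $\mathcal K_{t-1}\subset\mathcal G_{t-1}$. By stationarity and (6), their norms converge to $\|\mathbb E[D_0\mid\mathcal C_0]\|$. Therefore
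$$\tfrac1n\big\|\mathbb E[M_n\mid\mathcal K_n]\big\|^2\longrightarrow\big\|\mathbb E[D_0\mid\mathcal C_0]\big\|^2.$$
Proposition 3, with $y_n=\hat c_{\le n}$, shows that the limit is $\sigma^2=\|D_0\|^2$. Hence $D_0=\mathbb E[D_0\mid\mathcal C_0]$. ∎

### C.2 Proof of Theorem 1

**Part (a).** When $w=0$, we have $D_t=e_t$, so $\xi_{\le0}$ is $\mathcal C_0$-measurable. For every $t\ge1$,
$$c_0=\Phi^{\xi_{-t+1}+\dots+\xi_0}(c_{-t})$$
is then a function of $(\hat s_{\le-t},\hat c_{\le0})$. Applying (6) to bounded functions of $c_0$ shows that $c_0$ is $\mathcal C_0$-measurable.

**Part (b).** Let $\hat\nu$ be the law of $\hat\xi_0$. The chain $\hat c$ is ergodic. Indeed, an invariant set of its kernel is preserved by a closed subgroup of $\Gamma$ of full $\hat\nu$-measure, and that subgroup must be $\Gamma$.

*The steps correspond.* By (a), we can write $e_t=\psi_{t-1}(\hat\xi_t)$. Here $\psi_t$ is a stationary, $\mathcal C_t$-measurable, mean-zero element of $L^2(\hat\nu)$. We show that it is deterministic.

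The variable $f_n=\mathbb E[M_n\mid\mathcal G_0,\hat c_n]$ is, given $\mathcal G_0$, a mean-zero symmetric function of the i.i.d. steps $\hat\xi_1,\dots,\hat\xi_n$. By Proposition 3, $\|M_n-f_n\|^2=o(n)$ along a sequence of even $n$.

Let $W_i$ be the squared norm of the degree-$i$ part of the Hoeffding decomposition of $f_n$, taken conditionally on $\mathcal G_0$. As in Dembo *et al.* [2001], symmetry gives
$$\big\|\mathbb E[f_n\mid\mathcal G_0,\hat\xi_1,\dots,\hat\xi_{n/2}]\big\|^2=\sum_{i\ge1}\frac{\binom{n/2}i}{\binom ni}W_i\le\frac{\sigma^2n}2-\frac14\sum_{i\ge2}W_i.$$
The same conditional expectation of $M_n$ is $M_{n/2}$, whose squared norm is $\sigma^2n/2$. Hence $\sum_{i\ge2}W_i=o(n)$.

The degree-one part is $\sum_t\varphi_n(\hat\xi_t)$, for a $\mathcal G_0$-measurable mean-zero function $\varphi_n$. Martingale orthogonality now yields
$$\sum_{t=1}^n\mathbb E\|\psi_{t-1}-\varphi_n\|_{L^2(\hat\nu)}^2=\Big\|M_n-\sum_{t=1}^n\varphi_n(\hat\xi_t)\Big\|^2=o(n).$$
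The triangle inequality and stationarity force $\psi_1=\psi_0$. By ergodicity, $\psi_0$ is deterministic. Thus $\xi_t=\varphi(\hat\xi_t)$ for a fixed function $\varphi$.

*The states correspond.* By (a), $c_0=F(\hat c_0;\hat\xi_0,\hat\xi_{-1},\dots)$ for some measurable $F$. With sums taken over $-m<i\le0$, stationarity gives
$$c_0=\Phi^{\sum\varphi(\hat\xi_i)}\,F\big(\hat\Phi^{-\sum\hat\xi_i}\hat c_0;\ \hat\xi_{-m},\hat\xi_{-m-1},\dots\big).$$
For fixed $\hat c_0$, this is symmetric in the last $m$ steps, for every $m$. The steps are i.i.d. and independent of $\hat c_0$. The Hewitt–Savage zero–one law gives $c_0=h(\hat c_0)$.

*The dynamics correspond.* The set
$$\Lambda=\{(a,b)\in\Gamma^2:h\circ\hat\Phi^a=\Phi^b\circ h\text{ a.e.}\}$$
is a subgroup, and it is closed by $L^2$-continuity of the actions. It contains $(a,\varphi(a))$ for $\hat\nu$-almost every $a$. By freeness, it contains no $(0,b)$ with $b\ne0$.

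If $\Gamma=\mathbb Z$, its first projection is all of $\mathbb Z$. If $\Gamma=\mathbb R$, it is uncountable and so contains a line. In both cases $\Lambda=\{(a,\theta a):a\in\Gamma\}$ for some $\theta$, and A3 gives $\theta\ne0$.

**Part (c).** By (b), $\hat\Phi$ has positive entropy and $\hat\xi_t=\xi_t/\theta$. The series $(\hat s,\hat c)$ therefore satisfies A1–A3. Since $\mathcal G_t=\mathcal F_t$, the pair $(s,c)$ is a causal code for it. Part (a) and the Hewitt–Savage argument, with the roles exchanged, make $\hat c_0$ a function of $c_0$. That function inverts $h$. ∎

### C.3 Proof of Theorem 2

**Part (a).** Let $N_t=\mathbb E[M_{2w+1}\mid\mathcal G_t]$ for $0\le t\le w+1$. By (5), $N_t=M_t+Y_t$, so its increments are $D_t$. For real $a$ and $d$,
$$(a+d)^4-a^4-4a^3d-\tfrac13d^4=6d^2(a+d/3)^2\ge0.$$
Take $a=N_{t-1}$ and $d=D_t$, sum the expectations, and apply Jensen's inequality. This gives
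$$\tfrac{w+1}3\,\mathbb ED_0^4\le\mathbb EM_{2w+1}^4=(2w+1)(\kappa+6w)\sigma^4.$$
Hence $\mathbb ED_0^4\le6(\kappa+6w)\sigma^4$.

Let $Q=\mathbb P(D_0>0\mid\mathcal C_{-1})$ and $\Delta=\min(Q,1-Q)$. The positive and negative parts of $D_0$ have equal conditional means given $\mathcal C_{-1}$. Hölder's inequality therefore gives
$$\mathbb E|D_0|\le2(\mathbb ED_0^4)^{1/4}(\mathbb E\Delta)^{3/4},\qquad\sigma^2\le(\mathbb E|D_0|)^{2/3}(\mathbb ED_0^4)^{1/3}.$$
Combining these bounds,
$$\mathbb E\Delta\ge\frac{\sigma^4}{2^{4/3}\,\mathbb ED_0^4}\ge\frac1{18(\kappa+6w)}.$$

By Lemma 2, any prediction of $\hat c_0$ from its past yields a prediction of $1\{D_0>0\}$. Hence $\ell(\hat c)\ge\mathbb E\Delta$.

The process $1\{D_t>0\}$ is also a factor of $\hat c$, and its past is $\mathcal C_{-1}$-measurable. Its entropy is therefore at least $\mathbb EH(Q)\ge\mathbb E\Delta$.

**Part (b).** Here $\kappa=3/p$, which gives the lower bound in (4). The upper bound follows from Proposition 2 when $w\ge1$, and from the true latents when $w=0$.

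For a causal code, $\epsilon_0$ is a function of $\hat c_{\le0}$. On the event $\hat c_0=F(\hat c_{<0})$, it therefore equals a $\mathcal G_{-1}$-measurable variable. But $\epsilon_0$ is independent of $\mathcal G_{-1}$, and its largest atom has mass $1-p$. Hence $\ell(\hat c)\ge p$. ∎

## D Constructions

### D.1 Proof of Proposition 1

Take $\alpha<1$ and write $P=\alpha\nu+(1-\alpha)P'$. By a measure isomorphism, identify the Gaussian innovation of $s_t$ with a uniform variable $V_t$. Let $\rho_t\in[0,1]$ be the density of $\alpha\nu$ relative to $P(c_{t-1},\cdot)$, evaluated at $c_t$. Set
$$b_t=1\{V_t<\rho_t\},\qquad V'_t=\begin{cases}V_t/\rho_t,&b_t=1,\\(V_t-\rho_t)/(1-\rho_t),&b_t=0.\end{cases}$$
Given $\mathcal F_{t-1}$, the bit $b_t$ is Bernoulli$(\alpha)$. Given $b_t$ as well, the pair $(c_t,V'_t)$ has law $\nu\otimes\mathrm{Leb}$ if $b_t=1$, and $P'(c_{t-1},\cdot)\otimes\mathrm{Leb}$ otherwise.

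Both laws are nonatomic. Embed the pair in $[0,1]$ by a Borel injection, and apply its conditional distribution function. This produces a uniform variable $V''_t$ by an almost surely invertible map. When $b_t=1$, the map does not involve $c_{t-1}$.

The pairs $(b_t,V''_t)$ are i.i.d. and $\mathcal F_t$-measurable. Their past determines $c_t$: go back to the latest time with $b=1$ and decode forward. It then determines $V_{\le t}$, and hence $s_t$.

Finally, map $(b_t,V''_t)$ isomorphically to a Gaussian innovation, and let $\hat s$ be the AR(1) process that these innovations drive. Then $\sigma(\hat s_{\le t})=\mathcal F_t$, so we may take $\hat c$ constant. ∎

### D.2 Proof of Proposition 2

Start a *batch* at time $t$ if $\epsilon_t\ne0$ and no earlier batch covers $t$. The batch covers $t,\dots,t+w$. Any run of $w$ zeros ends the current batch, so the starts are well-defined stationary functions of the past. Consecutive starts are separated by $w$ plus a geometric variable of mean $1/p$. Their frequency is therefore $p/(1+pw)$.

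Let $\hat\epsilon_t$ be the sum of the noise in the batch if one starts at $t$, and zero otherwise. Let $O_t$ be the sum of the current batch's noise at times after $t$, with $O_t=0$ outside batches. Define $\hat c_t=\Phi^{O_t}c_t$. Since $\hat\epsilon_t=\epsilon_t+O_t-O_{t-1}$,
$$\hat c_t=\Phi^{v+\hat\epsilon_t}(\hat c_{t-1}).$$
Batch sums are almost surely nonzero, so $\hat\epsilon$ determines the starts and has the required frequency.

Given $\hat\epsilon$, the contents of the batches are independent, and the law of each depends only on its sum $a$. Represent this law as that of $G(a,Z)$, with $G$ Borel and $Z$ standard Gaussian. At a start, the encoder draws $Z_t$ from the conditional law of $Z$ given the observed batch. At other times it draws a fresh Gaussian variable.

The sequence $Z$ is then i.i.d. and independent of $(\hat\epsilon,s)$. Since $\Phi$ preserves $\mu$, the state $\hat c_0$ is independent of $(\epsilon,Z,s)$. Thus $\hat s=(s,Z)$ satisfies C3.

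The encoder reads $w$ steps ahead, which gives C2. The decoder obtains $\hat\epsilon_{\le t}$ from $\hat c_{\le t}$ and recovers the current batch through $G$. It then computes $c_t=\Phi^{-O_t}\hat c_t$, which gives C1.

Finally, condition on $\hat c$ and suppose that a batch starts at $0$. Both $O_0=0$ and $O_0\ne0$ have positive conditional probability. By freeness, $c_0$ is not a function of $\hat c$. ∎
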